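\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\one}[1]{\|#1\|_{1}}
\newcommand{\two}[1]{\|#1\|_{2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\st}{\operatorname{s.t.}}

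\begin{document}

\title{A Short Proof of Approximate Subspace-Sparse Recovery via Constrained $\ell_1$-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When data lie near a union of subspaces, a sparse representation of one point in terms of the others can reveal the subspace it came from. Elhamifar, Soltanolkotabi and Sastry proved that constrained $\ell_1$-minimization approximately achieves this when both the point and the dictionary carry noise of size $\varepsilon$: the correct subspace explains the point up to $O(\varepsilon)$, and the other subspaces receive total weight $O(\varepsilon)$. Their proof develops a noisy null-space property and applies two arguments by contradiction. In this paper, we derive both conclusions from one two-sided estimate of the noise-free residual. The argument is deterministic, and uses only the definitions and the triangle and H\"older inequalities. It gives the theorem with its original constants, removes the additional assumption on the noise level, and allows an error tolerance without logarithmic factors.
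\end{abstract}

\begin{IEEEkeywords}
Union of subspaces, sparse representation, noisy dictionary, $\ell_1$-minimization, inradius, incoherence.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} collections of high-dimensional data are well described by a few low-dimensional subspaces, one for each class. Sparse methods for classification \cite{Wright} and clustering \cite{EV} use this structure by expressing a point $\y$ in a dictionary $\Y$ whose columns are themselves data points. They work when the representation is subspace-sparse, that is, supported on points from the subspace of $\y$.

For noise-free data, the program
\begin{equation}
\min \one{\vc} \quad \st \quad \y = \Y \vc
\end{equation}
is well understood. Geometric conditions for its success are given in \cite{EV,SC,RVY}, and characterizations of null-space type in \cite{EV,Kaba}. For noisy data, there are two lines of work. The first studies the penalized program
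\begin{equation}
\min \lambda \one{\vc} + \tfrac12 \two{\y - \Y \vc}^2
\end{equation}
and finds ranges of $\lambda$ for which the solution is exactly subspace-sparse \cite{SEC,WX,TV}. The second, due to Elhamifar, Soltanolkotabi and Sastry \cite{ESS}, studies the constrained program
\begin{equation}
\label{eq:program}
\min \one{\vc} \quad \st \quad \two{\y - \Y \vc} \leq \gamma \varepsilon,
\end{equation}
where $\varepsilon$ is the noise level. The main theorem of \cite{ESS} states that the solution is subspace-sparse up to errors of order $\varepsilon$.

The only proof of that theorem known to us is the original one. After three lemmas, it establishes a noisy multi-subspace null-space property, which compares two auxiliary noisy programs. It then bounds the reconstruction error by contradiction. Finally, under a further assumption on $\varepsilon$, it feeds this bound into a second argument by contradiction to control the unwanted coefficients. Both arguments modify the optimal solution, and both must check that the modified vector still satisfies the noisy constraint.

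\medskip\noindent\textbf{Paper Contributions.}
We give a direct proof in which these checks never arise. The observation is that the optimal value of \eqref{eq:program} is at most the cost of representing the \emph{noise-free} point by the \emph{noise-free} data of its own subspace. This inequality occurs inside the proof of \cite[Lemma III.3]{ESS}, but only a numerical consequence of it is retained there. If we keep the inequality itself, the modified solution only has to compete in the noise-free problem, where it is feasible by construction. The null-space property, the auxiliary noisy programs and the further assumption on $\varepsilon$ all become unnecessary, and the two conclusions are obtained together.

The individual tools are not new. Replacing the contribution of the other subspaces by points of the correct one is the noise-free argument of \cite{EV}. The use of the inradius comes from \cite{SC}, and testing the residual against its own direction from \cite{ESS}. Pairing an inequality from optimality with one from feasibility follows the cone and tube constraints of \cite{CRT}, and the control of dictionary errors by the $\ell_1$-norm of the coefficients appears in \cite{RT}.

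\medskip\noindent\textbf{Paper Organization.}
Section \ref{sec:problem} describes the model and states the results. Section \ref{sec:theory} contains the proofs, and Section \ref{sec:conclusion} gives a summary. The Appendix records the probabilities for Gaussian noise.

\section{Problem Formulation and Main Results}
\label{sec:problem}
We work in the setting of \cite{ESS}. Let $\cS_1, \ldots, \cS_L$ be linear subspaces of $\R^n$, $n \geq 2$. The columns of $\X_i \in \R^{n \times N_i}$ are unit vectors in $\cS_i$, and $\X \in \R^{n \times N}$ collects the columns of all the $\X_i$. We observe
\begin{equation}
\label{eq:model}
\Y = \X + \Z, \qquad \y = \x + \z,
\end{equation}
where $\x$ is a unit vector in some $\cS_i$, and where $\z$ and each column of $\Z$ have Euclidean norm at most $\varepsilon$. For such a point we write $\y \in \cS_i^\varepsilon$. The subscript $-i$ refers to the data of all subspaces other than $\cS_i$. Thus, up to the order of the columns, $\X = [\X_i ~ \X_{-i}]$, and we split $\Y$, $\Z$ and $\vc = (\vc_i, \vc_{-i})$ in the same way.

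\begin{remark}
In \cite{ESS}, the noise is Gaussian. The bound $\varepsilon$ on its norm is a standing convention, whose failure probability is left out of the statements, and is an explicit hypothesis of \cite[Theorem III.4]{ESS}. The conclusions are then asserted with probability at least $1-(nN_i)^{-2}$. Our conclusions hold for \emph{every} noise obeying the bound, so they imply the probabilistic ones. See also the Appendix.
\end{remark}

Approximate subspace-sparse recovery means that both $\two{\y - \Y_i \vc_i}$ and $\one{\vc_{-i}}$ are $O(\varepsilon)$. The constants depend on two geometric quantities.

\begin{definition}[subspace inradius]
The inradius $r_i$ is the largest $r$ such that the symmetrized convex hull
\begin{equation}
P(\X_i) \triangleq \{ \X_i \vb : \one{\vb} \leq 1 \}
\end{equation}
contains every vector of $\cS_i$ of Euclidean norm at most $r$.
\end{definition}

\begin{definition}[subspace incoherence]
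The incoherence of $\cS_i$ with the remaining data is
\begin{equation}
\mu_i \triangleq \max \{ \| \X_{-i}^\top \vv \|_\infty : \vv \in \cS_i, ~ \two{\vv} = 1 \}.
\end{equation}
\end{definition}

We prove the following result.

\begin{theorem}
\label{thm:main}
Fix $i$ with $\mu_i < r_i$, put $\eta_i \triangleq 1 + 1/r_i$, and let $\gamma \geq \eta_i$. For every $\y \in \cS_i^\varepsilon$, the program \eqref{eq:program} is feasible, and each of its minimizers $\vc^*$ satisfies
\begin{align}
\label{eq:recon}
\two{\y - \Y_i \vc_i^*} &\leq \Big( \eta_i + \frac{r_i (\gamma + \eta_i)}{r_i - \mu_i} \Big) \varepsilon, \\
\label{eq:support}
\one{\vc_{-i}^*} &\leq \frac{\gamma + \eta_i}{r_i - \mu_i} \, \varepsilon.
\end{align}
\end{theorem}

The main theorem of \cite{ESS} (Theorem II.1 there, restated as Theorem III.4) follows by substituting one value of $\gamma$.

\begin{corollary}[main theorem of \cite{ESS}]
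\label{cor:ESS}
Suppose that $\mu_j + \varepsilon < r_j$ for all $j$. Let $\delta \geq 0$ and
\begin{align}
\label{eq:gamma}
\gamma &\triangleq \max_j \, 2 \Big( 1 + \frac{2 \sqrt{2 (\log N_j + \log n)}}{r_j} \Big), \\
\label{eq:beta}
\beta &\triangleq \Big( 1 + \max_j \frac{3 r_j}{r_j - (\mu_j + \varepsilon)} \Big) \frac{\gamma}{2} + \delta.
\end{align}
For all $i$ and all $\y \in \cS_i^\varepsilon$, each minimizer $\vc^*$ of \eqref{eq:program} satisfies
\begin{equation}
\label{eq:ESS}
\two{\y - \Y_i \vc_i^*} \leq \beta \varepsilon, \qquad
\one{\vc_{-i}^*} \leq \frac{2\beta + \gamma}{2 r_i} \, \varepsilon.
\end{equation}
\end{corollary}

\begin{remark}
The condition $\mu_j + \varepsilon < r_j$ is also required in \cite{ESS}, where it is stated just after Theorem II.1. The second bound in \eqref{eq:ESS} is proved there under the further assumption $\varepsilon \leq \gamma r_i / (2\beta + \gamma)$, which we do not need. Theorem \ref{thm:main} asks only for $\mu_i < r_i$, and only for the subspace of $\y$. It also permits $\gamma = \max_j \eta_j$, which has no logarithmic factor.
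\end{remark}

\begin{example}
The gap $r_i - \mu_i$ cannot be removed from the denominators. Let $0 < \varepsilon < 1/2$, $\mu = 1 - 3\varepsilon/2$ and $s = \sqrt{1-\mu^2}$. Take three lines in $\R^2$, spanned by the data points $(1,0)$ and $(\mu, \pm s)$, so that $r_1 = 1$ and $\mu_1 = \mu$. Perturb these points to $(1-\varepsilon, 0)$ and $(1 - \varepsilon/2, \pm s)$, and let $\y = (1,0)$ and $\gamma = 2$. For feasible $\vc$, the first coordinate of $\Y\vc$ is at least $1 - 2\varepsilon$. Hence $\one{\vc} \geq t \triangleq (1-2\varepsilon)/(1-\varepsilon/2)$, with equality only if $\vc_1 = 0$. Since $(0, t/2, t/2)$ is feasible, the left sides of \eqref{eq:recon} and \eqref{eq:support} equal $1$ and $t$. As $\varepsilon \to 0$, both tend to $1$, while both right sides tend to $8/3$.
\end{example}

The paper \cite{ESS} also gives a lower bound on $\one{\vc_i^*}$ for random data. That separate result takes the first bound in \eqref{eq:ESS} as a hypothesis, and we do not revisit it.

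\section{Approximate Subspace-Sparse Recovery Theory}
\label{sec:theory}
Throughout this section, we fix $i$ with $\mu_i < r_i$ and a point $\y = \x + \z$ in $\cS_i^\varepsilon$. In particular, $r_i > 0$.

\subsection{Preliminary Lemmas}
We need two immediate facts. The first restates the definition of the inradius, and the second is our only use of the assumption on the noise.

\begin{lemma}
\label{lem:inradius}
Every $\vu \in \cS_i$ can be written as $\vu = \X_i \vb$ with $\one{\vb} \leq \two{\vu}/r_i$.
\end{lemma}
\begin{IEEEproof}
If $\vu = \zero$, take $\vb = \zero$. Otherwise, $r_i \vu / \two{\vu}$ lies in $P(\X_i)$, and we rescale its coefficients.
\end{IEEEproof}

\begin{lemma}
\label{lem:noise}
If $\one{\vc} \leq 1/r_i$, then $\two{\z - \Z \vc} \leq \eta_i \varepsilon$.
\end{lemma}
\begin{IEEEproof}
The triangle inequality gives $\two{\z - \Z\vc} \leq \varepsilon + \varepsilon \one{\vc}$.
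\end{IEEEproof}

\subsection{Main Results}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $\va$ be a solution of $\X_i \va = \x$ of least $\ell_1$-norm. By Lemma \ref{lem:inradius}, $\one{\va} \leq 1/r_i$. Since $\y - \Y_i \va = \z - \Z_i \va$ and $\eta_i \leq \gamma$, Lemma \ref{lem:noise} shows that $(\va, \zero)$ is feasible for \eqref{eq:program}. Hence, any minimizer $\vc^*$ satisfies
\begin{equation}
\label{eq:compare}
\one{\vc^*} \leq \one{\va} \leq 1/r_i.
\end{equation}
Consider the noise-free residual $\vu \triangleq \x - \X_i \vc_i^*$, which lies in $\cS_i$. We claim that
\begin{equation}
\label{eq:key}
r_i \one{\vc_{-i}^*} \; \leq \; \two{\vu} \; \leq \; \mu_i \one{\vc_{-i}^*} + (\gamma + \eta_i) \varepsilon.
\end{equation}
We prove the left inequality in step 1 and the right one in step 2, and deduce the theorem in step 3.

\smallskip\noindent\emph{Step 1:}
Write $\vu = \X_i \vb$ as in Lemma \ref{lem:inradius}. Then $\X_i (\vc_i^* + \vb) = \x$, so \eqref{eq:compare} and the minimality of $\va$ give
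\begin{equation*}
\one{\vc_i^*} + \one{\vc_{-i}^*} \leq \one{\va} \leq \one{\vc_i^* + \vb} \leq \one{\vc_i^*} + \frac{\two{\vu}}{r_i}.
\end{equation*}
Cancelling $\one{\vc_i^*}$ gives the left inequality.

\smallskip\noindent\emph{Step 2:}
By \eqref{eq:model},
\begin{equation*}
\vu = \X_{-i} \vc_{-i}^* + (\y - \Y \vc^*) - (\z - \Z \vc^*).
\end{equation*}
We may assume $\vu \neq \zero$. Take the inner product of both sides with the unit vector $\vu / \two{\vu} \in \cS_i$. The first term on the right contributes at most $\mu_i \one{\vc_{-i}^*}$, by the definition of $\mu_i$. The second contributes at most $\gamma \varepsilon$, by feasibility. The third contributes at most $\eta_i \varepsilon$, by \eqref{eq:compare} and Lemma \ref{lem:noise}. This gives the right inequality.

\smallskip\noindent\emph{Step 3:}
By \eqref{eq:key}, $\two{\vu} \leq (\mu_i / r_i) \two{\vu} + (\gamma + \eta_i)\varepsilon$, so
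\begin{equation*}
r_i \one{\vc_{-i}^*} \leq \two{\vu} \leq \frac{r_i (\gamma + \eta_i)}{r_i - \mu_i} \, \varepsilon.
\end{equation*}
This proves \eqref{eq:support}. It also proves \eqref{eq:recon}, because $\y - \Y_i \vc_i^* = \vu + (\z - \Z_i \vc_i^*)$, and the last term has norm at most $\eta_i \varepsilon$ by Lemma \ref{lem:noise} applied to $(\vc_i^*, \zero)$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Corollary \ref{cor:ESS}]
Since $n \geq 2$ and $2\sqrt{2 \log 2} > 1$, the choice \eqref{eq:gamma} gives $\eta_i \leq \gamma/2$. Therefore, by \eqref{eq:beta},
\begin{equation*}
\frac{r_i (\gamma + \eta_i)}{r_i - \mu_i} \leq \frac{3 r_i}{r_i - (\mu_i + \varepsilon)} \cdot \frac{\gamma}{2} \leq \beta - \frac{\gamma}{2}.
\end{equation*}
The right sides of \eqref{eq:recon} and \eqref{eq:support} are thus at most $\beta \varepsilon$ and $(2\beta - \gamma)\varepsilon/(2 r_i)$, which implies \eqref{eq:ESS}.
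\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusion}
We reduced the recovery theorem of \cite{ESS} to the estimate \eqref{eq:key}. Optimality forces the noise-free residual to be at least $r_i$ times the weight placed on other subspaces. Feasibility forces it to be at most $\mu_i$ times that weight, up to noise. When $\mu_i < r_i$, both the weight and the residual must therefore be of the order of the noise, whatever its distribution.

\appendix[Gaussian Noise]
Nothing here is used in Section \ref{sec:theory}. In the model of \cite{ESS}, the entries of $\z$ and $\Z$ are independent $\mathcal{N}(0, \sigma^2/n)$ variables, and $\varepsilon = (1+\rho)\sigma$ with $\rho > 0$. By \cite[Lemma 1]{LM}, a $\chi^2$ variable with $n$ degrees of freedom exceeds $n + 2\sqrt{nt} + 2t$ with probability at most $e^{-t}$, for every $t>0$. For $t = n\rho^2/2$, this threshold is at most $n(1+\rho)^2$. Hence all $N+1$ noise vectors have norm at most $\varepsilon$, and our conclusions hold, with probability at least
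\begin{equation*}
1 - (N+1) \, e^{-n\rho^2/2}.
\end{equation*}

One may also read \cite{ESS} as assuming the norm bound only for $\z$ and the columns of $\Z_{-i}$, with $\Z_i$ left Gaussian. The probability stated there is recovered in this case too. Put $K \triangleq 2\sqrt{2 \log (n N_i)} \geq 1$. By the Gaussian tail bound, some entry of $\Z_i$ exceeds $K\varepsilon/\sqrt{n}$ in absolute value with probability at most
\begin{equation*}
2 n N_i \, e^{-K^2/2} = 2 (nN_i)^{-3} \leq (nN_i)^{-2}.
\end{equation*}
Outside this event, every column of $\Z$ has norm at most $K \varepsilon$. Lemma \ref{lem:noise} then holds with $\eta_i$ replaced by $1 + K/r_i$, which is still at most $\gamma/2$ for $\gamma$ as in \eqref{eq:gamma}. The proofs use no other property of $\eta_i$, so \eqref{eq:ESS} holds with probability at least $1 - (nN_i)^{-2}$.

\end{document}
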